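# Faster Additive Approximation Schemes for Selfish Network Design, with Nearly Matching Lower Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Braess's paradox, closing some edges of a network can lower the equilibrium latency of selfish traffic. Fotakis, Kaporis and Spirakis studied networks with $m$ edges, linear latencies of slope at most $\alpha$, and at most $m^{d_1}$ paths, each with at most $\log^{d_2}m$ edges. They showed how to find a subnetwork with a nearly optimal $\varepsilon$-Nash flow in time $m^{O(d_1\alpha^2\log^{2d_2+1}(2m)/\varepsilon^2)}$. We improve the guarantee, the hypotheses and the running time.

Suppose that the latencies are linear and that the slopes along each path sum to at most $A$, and let $k=\lceil A/\varepsilon\rceil$. We compute a subnetwork whose *exact* equilibrium latency is within an additive $\varepsilon$ of the best possible. Up to polynomial factors, the running time is:

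- $|\mathcal P|^{k}$ for networks with $|\mathcal P|$ paths, which is at most $m^{d_1\lceil\alpha\log^{d_2}m/\varepsilon\rceil}$ in the setting above;
- $m^{O(k)}$ for acyclic networks with any number of paths;
- $2^{O(kD\log(2kD))}$ for networks with any number of paths, each with at most $D$ edges.

For fixed $\alpha$ and $\varepsilon$, the original problem can thus be solved in polynomial time if $d_2<1/2$. Otherwise it can be solved in time $2^{(\log m)^{\theta+o(1)}}$, where $\theta=\min\{2d_2,d_2+1\}$. Under the Exponential Time Hypothesis (ETH), this value of $\theta$ is optimal for all $d_1\ge1$ and $d_2>1/2$.

## 1 Introduction

In *selfish routing*, one unit of traffic travels from a source $s$ to a destination $t$ of a directed network, and the latency of each edge grows with its load. The traffic consists of infinitesimal players, each of whom takes a fastest path. The resulting *Nash flow* gives all players the same latency. Braess [5] discovered that this latency can drop when an edge is deleted. An administrator therefore wants the *best subnetwork* $H^B$, whose equilibrium latency $L(H^B)$ is as small as possible.

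**Motivation and Previous Work.** For linear latencies $a_ex+b_e$, keeping the whole network is a $4/3$-approximation [21]. Roughgarden [20] proved that any better constant ratio is NP-hard to achieve. His hard networks have only two edges of nonzero slope, and both slopes equal 1. So an approximation scheme needs some assumption on the structure of the network.

Fotakis, Kaporis and Spirakis [14, Theorem 3] gave such a scheme for networks with at most $m^{d_1}$ paths, each with at most $\log^{d_2}m$ edges. With $\alpha=\max_e a_e$, their algorithm runs in time
$$m^{O(d_1\alpha^2\log^{2d_2+1}(2m)/\varepsilon^2)}.$$
It returns a flow that is $\varepsilon$-Nash on the subnetwork it uses, where every path has latency at most $L(H^B)+\varepsilon/2$. Their proof samples paths from a Nash flow, following Althöfer [2].

Later work improved the running time on certain classes of networks [23], and Dimos, Fotakis, Lianeas and Sergis [9] approached the problem through an approximate Carathéodory theorem (cf. [3]). Like sampling, that theorem uses a number of points quadratic in the inverse accuracy. We did not have the text of [9] at hand and do not quote its bounds. We know of no earlier scheme for general acyclic networks, and of no earlier lower bound for the setting of [14].

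**Contribution.** We give three deterministic algorithms for linear latencies (cf. Theorem 1). Besides a bound $A$ on the total slope of a path, each needs just one structural property: few paths, no cycles, or short paths. Each returns a subnetwork whose exact equilibrium latency is at most $L(H^B)+\varepsilon$.

In the setting of [14], with $\alpha$ and $\varepsilon$ fixed, the running times compare as follows (cf. Corollary 1). The last column assumes ETH and $d_1\ge1$, and holds for every constant $\beta>0$ (cf. Theorem 3).

| Path length $\log^{d_2}m$ | Time in [14] | Time here | Impossible under ETH |
|---|---|---|---|
| $d_2<1/2$ | $2^{O(\log^{2d_2+2}m)}$ | polynomial | |
| $1/2<d_2<1$ | $2^{O(\log^{2d_2+2}m)}$ | $2^{O(\log^{2d_2}m\,\log\log m)}$ | $2^{O(\log^{2d_2-\beta}m)}$ |
| $d_2\ge1$ | $2^{O(\log^{2d_2+2}m)}$ | $2^{O(\log^{d_2+1}m)}$ | $2^{O(\log^{d_2+1-\beta}m)}$ |

The lower bounds also apply to algorithms that give only the guarantee of [14]. At $d_2=1/2$ our time is $m^{O(\log\log m)}$, and we leave open whether it can be made polynomial.

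For acyclic networks in which $a_e/b_e$ is bounded, we obtain a polynomial-time scheme with multiplicative error (cf. Corollary 2). The algorithms for few paths and for acyclic networks also extend to Lipschitz latencies, with the $\varepsilon$-Nash guarantee of [14] (cf. Theorem 2).

The algorithms round the Nash flow of $H^B$ by flow integrality instead of sampling from it. We then relax the equilibrium condition to an upper bound on the longest path. For linear latencies this loses nothing, by a theorem of Cole, Dodis and Roughgarden [7], which we prove in algorithmic form. The relaxed condition has a local certificate made of small integers. We search for it either by moving tokens, as Fortune, Hopcroft and Wyllie [11] do for disjoint paths, or by color-coding [1, 18].

The lower bound needs two constructions. The first encodes constraints over a large alphabet as a disjoint paths problem in a graph with few and short paths (cf. Lemma 6). The second extends Roughgarden's reduction from two terminal pairs to many, while preserving a gap (cf. Lemma 7).

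**Other Related Work.** Sparse flows have also been used for random networks [13] and for bottleneck games [12]. Disjoint paths in acyclic graphs is W[1]-hard [24], even to approximate [25], and Chitnis [6] proved a tight bound for it under ETH. Our application additionally requires control over the number and length of all paths. As in grid-tiling reductions such as [6], we compare values through the left-to-right order of paths. Embedding a formula in a sparse constraint graph is an idea of Marx [17]. Our Lemma 5 follows the Beneš-network version of Curticapean, Döring, Neuen and Wang [8], and also counts violated constraints.

## 2 Model, Preliminaries, Problem Definitions, and Results

**Instances.** An instance consists of a directed network $G(V,E)$ with $m\ge2$ edges, vertices $s$ and $t$, and a latency function $\ell_e$ for each edge. The traffic rate is 1, and every vertex is assumed reachable from $s$. Except in Theorem 2, $\ell_e(x)=a_ex+b_e$ with rational $a_e,b_e\ge0$. We write $\mathcal P$ for the set of simple $s$–$t$ paths, and call these the *paths of* $G$. A *subnetwork* is obtained by deleting edges while keeping at least one such path.

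**Flows.** A flow $f$ distributes the traffic over $\mathcal P$. Its load on edge $e$ is $f_e$. The latency of a path $p$ is $\ell_p(f)=\sum_{e\in p}\ell_e(f_e)$, and the total latency is $C(f)=\sum_ef_e\ell_e(f_e)$.

The edges with $f_e>0$ form the set $E_f$ and the subnetwork $G_f$. We call $f$ *acyclic* if $G_f$ is acyclic. Any nonnegative edge vector with acyclic support that sends one unit from $s$ to $t$ decomposes into paths, and we treat it as a flow. For acyclic $f$, let
$$\Lambda(f)=\max\{\ell_p(f): p\text{ is a path of }G_f\}.$$
This longest-path value is computable in polynomial time.

A flow is *$\kappa$-uniform* if all its loads are multiples of $1/\kappa$. An acyclic $\kappa$-uniform flow is the average of $\kappa$ paths, not necessarily distinct.

**Nash Flows.** A flow $f$ is *$\varepsilon$-Nash* on a subnetwork $H$ if $\ell_p(f)\le\ell_{p'}(f)+\varepsilon$ for all paths $p,p'$ of $H$ with $f_p>0$. It is a *Nash flow* if this holds with $\varepsilon=0$. All Nash flows $f$ on $H$ have the same common latency $L(H)=C(f)$. A best subnetwork $H^B$ minimizes $L(H)$.

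We fix an acyclic Nash flow $f^*$ on $H^B$. Under $f^*$, every path of $G_{f^*}$ has latency $L(H^B)$. This is Fact 1 in the Appendix, which states the published results we use.

**Other Notation and Conventions.** Logarithms are binary, and $[q]=\{1,\dots,q\}$. The notation $O^*(\cdot)$ hides factors polynomial in the input length.

### 2.1 Problem Definitions and Results

The input includes rationals $\varepsilon,A>0$ and an integer $D\le m$ such that
$$\sum_{e\in p}a_e\le A\quad\text{and}\quad|p|\le D\qquad\text{for all }p\in\mathcal P.$$
One may always take $D=m$, and $A=\alpha D$ for any positive upper bound $\alpha$ on the slopes. Throughout, $k=\lceil A/\varepsilon\rceil$. We consider two problems:

- **Approximate Best Subnetwork** (ApxSub): find a subnetwork $H$ with $L(H)\le L(H^B)+\varepsilon$.
- **Approximate Best Latency** (ApxLat): find a number in $[L(H^B),L(H^B)+\varepsilon]$.

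**Results.** Sections 3 and 4 give algorithms for ApxSub, and Section 5 gives lower bounds for ApxLat. Since $L(H)$ is computable in polynomial time, both kinds of result hold for both problems.

## 3 Sparsifying the Best Subnetwork

Lemma 3 of [14] approximates all edge loads within $\varepsilon$ using $O(\log m/\varepsilon^2)$ paths. Flow integrality shows that $\lceil1/\varepsilon\rceil$ paths suffice.

**Lemma 1.** *For every acyclic flow $f$ and integer $\kappa\ge1$, there is a $\kappa$-uniform flow $g$ with $E_g\subseteq E_f$ and $|g_e-f_e|<1/\kappa$ for all $e$.*

*Proof.* The vector $\kappa f$ is an $s$–$t$ flow of value $\kappa$ that obeys the integer bounds $\lfloor\kappa f_e\rfloor\le x_e\le\lceil\kappa f_e\rceil$. By Fact 2, some integer flow $x$ of value $\kappa$ obeys them too. Take $g=x/\kappa$. □

**Lemma 2.** *For every integer $\kappa\ge1$, there is an acyclic $\kappa$-uniform flow $g$ such that $|\ell_p(g)-L(H^B)|\le A/\kappa$ for every path $p$ of $G_g$.*

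*Proof.* Apply Lemma 1 to $f^*$. A path $p$ of $G_g$ is a path of $G_{f^*}$, so $\ell_p(f^*)=L(H^B)$. Rounding changes its latency by at most $\sum_{e\in p}a_e/\kappa$. □

Next we turn such a flow into an exact equilibrium. The existence claim in the following lemma is a form of the theorem of [7] that, for linear latencies, taxes cannot outperform edge removal. We include a proof because we need to find the subnetwork efficiently.

**Lemma 3.** *Given an acyclic flow $g$, we can compute in polynomial time a subnetwork $H$ of $G_g$ with $L(H)\le\Lambda(g)$.*

*Proof.* Start with $F=E_g$, and let $U$ be the set of endpoints of edges in $F$. Fix $\pi_s=0$, and consider the following program in the variables $(x_e)_{e\in F}$ and $(\pi_v)_{v\in U\setminus\{s\}}$:
$$
\begin{aligned}
\min\ &\pi_t\\
\text{s.t. }&\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}x_e=\mathbf 1[v=t]&&\forall v\in U\setminus\{s\}\\
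&\pi_v-\pi_u\ge a_ex_e+b_e&&\forall e=(u,v)\in F\\
&x_e\ge0&&\forall e\in F.
\end{aligned}\tag{LP}
$$
The flow $g$, together with its longest-path distances from $s$, is feasible and has value $\Lambda(g)$. Every vertex of $U$ is reachable from $s$ in $F$, so all variables are nonnegative on the feasible region. Hence (LP) has an optimal vertex $(x,\pi)$, which can be found in polynomial time.

There are $|F|+|U|-1$ variables and $|U|-1$ equations, so at least $|F|$ inequalities are tight at this vertex. If every $x_e$ is positive, these must be all the latency inequalities. Then every path of $H=(V,F)$ has latency $\pi_t$. Thus $x$ is a Nash flow on $H$, and $L(H)=\pi_t\le\Lambda(g)$.

Otherwise, replace $F$ by $E_x$, update $U$, and repeat. The flow $x$ is acyclic, and the restriction of $(x,\pi)$ is feasible for the new program, so the optimum does not increase. Each repetition removes an edge, so there are at most $m$ rounds. □

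In particular, $\Lambda(g)\ge L(H^B)$ for every acyclic flow $g$. Consequently, a flow with the guarantee of [14] solves ApxLat: cancel its cycles, if any, and report $\Lambda$.

## 4 Approximating the Best Subnetwork

It remains to find an acyclic flow with small $\Lambda$. To avoid listing paths, we certify a bound on $\Lambda$ edge by edge.

**Timings.** Let $\operatorname{dist}(v)$ be the distance from $s$ to $v$ in $G$ under the lengths $b_e$. A shortest $s$–$t$ path is itself a subnetwork, so
$$L(H^B)\le\operatorname{dist}(t)+A.\tag{1}$$
For an integer $\kappa\ge1$, put $\delta=A/(\kappa D)$ and $Q=(\kappa+2)D$. A *timing* is a map $y:V\to\{0,\dots,Q\}$ with $y_s=0$. Its *value* is $\operatorname{dist}(t)+\delta y_t$. It *certifies* a flow $g$ if
$$\ell_e(g_e)\le\operatorname{dist}(v)-\operatorname{dist}(u)+\delta(y_v-y_u)\qquad\text{for all }e=(u,v)\in E_g.\tag{2}$$
If $g$ is acyclic, summing (2) along a path shows that $\Lambda(g)$ is at most the value of $y$.

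**Lemma 4.** *Some acyclic $\kappa$-uniform flow is certified by a timing of value at most $L(H^B)+2A/\kappa$.*

*Proof.* Take $g$ from Lemma 2. Give each edge $e=(u,v)\in E_g$ the integer weight
$$\left\lceil\frac{\ell_e(g_e)+\operatorname{dist}(u)-\operatorname{dist}(v)}{\delta}\right\rceil\ge0.$$
Let $y_v$ be the largest weight of an $s$–$v$ path in $G_g$, or 0 if there is none. Then (2) holds, and $0\le y_v\le y_t$ for all $v$.

A path has at most $D$ edges, so
$$\operatorname{dist}(t)+\delta y_t\le\Lambda(g)+D\delta\le L(H^B)+2A/\kappa.$$
By (1), $\delta y_t\le A+2A/\kappa=\delta Q$. Hence $y$ is a timing. □

**Theorem 1.** *For linear latencies, a subnetwork $H$ with $L(H)\le L(H^B)+\varepsilon$ can be computed deterministically within each of the following time bounds, where $k=\lceil A/\varepsilon\rceil$:*

1. *$O^*(|\mathcal P|^k)$, for every network;*
2. *$O^*(m^{O(k)})$, for every acyclic network;*
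3. *$O^*(2^{O(kD\log(2kD))})$, for every network whose paths have at most $D$ edges.*

*Proof.* The case $|\mathcal P|=1$ is trivial. If $|\mathcal P|\ge2$ and $k>m$, trying all $2^m$ edge sets meets all three bounds. So assume $k\le m$. By Lemma 3, it suffices to find an acyclic flow $g$ with $\Lambda(g)\le L(H^B)+\varepsilon$.

*Few paths.* List $\mathcal P$ by backtracking, extending a partial path only if it can still be completed. This takes polynomial time per path. Among all averages of $k$ paths, choose an acyclic one that minimizes $\Lambda$. By Lemma 2, it has $\Lambda\le L(H^B)+A/k\le L(H^B)+\varepsilon$.

*Acyclic networks.* Put $\kappa=2k$ and $D=m$. Discard the vertices that lie on no $s$–$t$ path, and order the rest topologically as $s=v_1,\dots,v_n=t$.

We move $\kappa$ numbered tokens through the network. A *state* at stage $i<n$ gives each token a pair $(e,z)$, where $e$ leaves $\{v_1,\dots,v_i\}$ and $z\in\{0,\dots,Q\}$. The number $z$ records the timing of the tail of $e$. At stage 1, each token has an arbitrary edge out of $s$, and $z=0$. To process $v=v_{i+1}$:

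- Choose $y_v\in\{0,\dots,Q\}$.
- For each token whose pair is $(e,z)$ with $e=(u,v)$, check (2). Here $y_u=z$, and $g_e$ is the fraction of tokens on $e$.
- If all checks succeed and $v\ne t$, give each of these tokens a pair $(e',y_v)$, where $e'$ is any edge out of $v$. The other tokens keep their pairs.

All tokens that ever use an edge enter it when its tail is processed, and stay until its head is processed. So each check uses the true load of the edge. Successful runs therefore correspond exactly to choices of $\kappa$ paths together with a timing that certifies their average.

A search of the state graph finds a successful run with minimum $y_t$. By Lemma 4, its flow has $\Lambda\le L(H^B)+\varepsilon$. There are at most $n(m(Q+1))^\kappa$ states, each with at most $(Q+1)m^\kappa$ moves. Since $Q=O(m^2)$, the time bound follows.

*Short paths.* Put $\kappa=2k$. For a fixed timing, we can search for a certified flow in polynomial time, as follows. Let $\sigma_e$ be the right-hand side of (2) minus $b_e$. Give edge $e$ capacity 0 if $\sigma_e<0$. Otherwise give it capacity $\sigma_e/a_e$ if $a_e>0$, and capacity 1 if $a_e=0$. An acyclic flow is certified exactly when it respects these capacities. A maximum flow computation, followed by cycle cancelling, finds such a flow if one exists.

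Let $g$ and $y$ be as in Lemma 4. The edges of $E_g$ touch at most $\kappa D$ vertices other than $s$. Every timing that agrees with $y$ on these vertices certifies $g$ and has the same value as $y$.

Encode timings with $w=\lceil\log(Q+1)\rceil$ bits for each vertex other than $s$, reading numbers above $Q$ as $Q$. By Fact 3, we can list in time $O^*(2^{O(\kappa Dw)})$ a set of strings that shows every pattern on every set of at most $\kappa Dw$ positions. One of them agrees with $y$ on the required vertices.

Run the flow computation for every listed timing, and keep a successful one of least value. Its flow has $\Lambda\le L(H^B)+\varepsilon$. Finally, $Q+1\le5kD$, so $\kappa Dw=O(kD\log(2kD))$. □

**Networks with Few Short Paths.** Define $\theta(d)=\min\{2d,d+1\}$.

**Corollary 1.** *Suppose that the latencies are linear with slopes at most $\alpha$, that $|\mathcal P|\le m^{d_1}$, and that every path has at most $\log^{d_2}m$ edges. Then* ApxSub *can be solved in time*
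$$O^*\big(m^{d_1\lceil\alpha\log^{d_2}m/\varepsilon\rceil}\big).$$
*For fixed $\alpha,\varepsilon,d_1,d_2$, it can be solved in polynomial time if $d_2<1/2$, and in time $O^*\big(2^{(\log m)^{\theta(d_2)+o(1)}}\big)$ otherwise.*

*Proof.* Take $D=\min\{m,\lfloor\log^{d_2}m\rfloor\}$ and $A=\alpha D$. Part 1 of Theorem 1 gives the first bound, which is $O^*(2^{O(\log^{d_2+1}m)})$ for fixed parameters. Part 3 gives $O^*(2^{O(\log^{2d_2}m\log\log m)})$. Use the faster algorithm. □

**Multiplicative Error.** If congestion can slow each edge only by a bounded factor, the error can be made relative.

**Corollary 2.** *For acyclic networks with linear latencies satisfying $a_e\le\sigma b_e$ for all $e$, where $\sigma>0$, a subnetwork with $L(H)\le(1+\varepsilon)L(H^B)$ can be computed in time $O^*(m^{O(\lceil\sigma/\varepsilon\rceil)})$.*

*Proof.* Assume $L(G)>0$, since otherwise $G$ is optimal. The proof of Theorem 1 uses the bound $A$ only for the paths of $G_{f^*}$ and for the shortest path in (1). Each of these has $\sum_{e\in p}b_e\le L(H^B)\le L(G)$, so $A=\sigma L(G)$ suffices. Apply part 2 with additive error $\frac34\varepsilon L(G)$, which is at most $\varepsilon L(H^B)$ by Fact 1. □

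**Dealing with Nonlinear Latencies.** Lemma 3 needs linearity. Without it, we can still achieve the guarantee of [14].

**Theorem 2.** *Suppose that each $\ell_e$ is nonnegative, nondecreasing and $a_e$-Lipschitz on $[0,1]$ for a given rational $a_e$. Suppose also that its values at rational points are rational and computable in polynomial time. Define $A$ and $k$ as before. Then we can compute a flow $g$ that is $\varepsilon$-Nash on $G_g$ and has $\ell_p(g)\le L(H^B)+\varepsilon/2$ for every path $p$ of $G_g$. This takes time $O^*(|\mathcal P|^{O(k)})$ in general, and time $O^*((mk)^{O(k)})$ on acyclic networks.*

*Proof.* With $b_e=\ell_e(0)$, Lemma 2 and (1) remain valid. For the first bound, list the acyclic averages of $2k$ paths. Keep those in whose subnetwork the longest and shortest paths differ by at most $\varepsilon$, and return one that minimizes $\Lambda$. Lemma 2 gives the guarantee.

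For acyclic networks, run the token algorithm with $\kappa=4k$ and $D=m$, replacing (2) by
$$\big|\ell_e(g_e)-\operatorname{dist}(v)+\operatorname{dist}(u)-\delta(y_v-y_u)\big|\le a_e/\kappa+\delta.\tag{3}$$
In a successful run, every path of $G_g$ has latency within $2A/\kappa\le\varepsilon/2$ of the value of $y$. It thus suffices to exhibit a successful run of value at most $L(H^B)$.

Let $g$ be the rounding of $f^*$ from Lemma 1, and let $\pi$ be the distances of Fact 1 for $f^*$. The quantity $\pi_v-\operatorname{dist}(v)$ is 0 at $s$ and does not decrease along $E_{f^*}$. By (1), it is at most $A$ at $t$. Put $y_v=\lfloor(\pi_v-\operatorname{dist}(v))/\delta\rfloor$ at the endpoints of $E_{f^*}$, and $y_v=0$ elsewhere. This is a timing of value at most $L(H^B)$. It satisfies (3) because $\pi_v-\pi_u=\ell_e(f^*_e)$ on $E_g$. □

## 5 Bounding the Running Time from Below

We reduce satisfiability to ApxLat in three steps: from a formula to constraints, from constraints to disjoint paths, and from disjoint paths to selfish routing.

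**Grouping the Clauses.** A *constraint system* consists of a simple bipartite graph with all degrees between 1 and 4, an integer $h\ge1$, and a relation $\Pi_{uv}\subseteq\{0,1\}^h\times\{0,1\}^h$ for each edge $uv$. A *labeling* gives each node $u$ a string $\lambda_u\in\{0,1\}^h$. It violates the constraint $uv$ if $(\lambda_u,\lambda_v)\notin\Pi_{uv}$.

**Lemma 5.** *Let $\psi$ be a 3-CNF formula with $M$ clauses in which each variable occurs at most $\Delta$ times. Let $K$ be a power of two with $2\le K\le M$, and put $h=3\Delta\lceil M/K\rceil$. In time $M^{O(1)}2^{O(h)}$ we can construct a constraint system with $4K\log K$ constraints and labels of length $h$ such that:*

- *if $\psi$ is satisfiable, some labeling violates no constraint;*
- *if some labeling violates $j$ constraints, some assignment violates at most $jh$ clauses.*

*Proof.* The graph is the Beneš network with $K$ inputs (Fact 4). Distribute the variables, of which there are at most $3M$, evenly among its inputs. Distribute the clauses evenly among its outputs.

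Each occurrence of a variable in a clause joins an input to an output. The occurrences form a bipartite multigraph of degree at most $h$, which splits into $h$ matchings (Fact 2). Route each matching along node-disjoint paths. For an occurrence in matching $i$, bit $i$ of every label on its route will represent the value of its variable.

The constraint on an edge requires the following:

- The two labels agree in bit $i$ whenever a route of matching $i$ uses the edge.
- If an endpoint is an input, occurrences of the same variable have equal bits there.
- If an endpoint is an output, its bits satisfy all clauses placed there.

A satisfying assignment gives a labeling that meets all these requirements. Conversely, given a labeling, assign to each variable the input bit of its first occurrence. A clause is then satisfied unless one of its routes uses a violated edge. Each edge lies on at most $h$ routes. □

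**Encoding Labels by Short Paths.** A *linkage instance* is an acyclic digraph with $q$ source–sink pairs $(s_i,t_i)$, all terminals being distinct. A *linkage* is a set of vertex-disjoint paths, each joining some $s_i$ to its own $t_i$. It *misses* the remaining pairs. An *$R$-coloring* gives each pair a color $c_i\in[R]$ so that $s_i$ cannot reach $t_j$ whenever $i\ne j$ and $c_i=c_j$.

**Lemma 6.** *From a constraint system with $\mu$ constraints we can construct, in time $\mu^{O(1)}2^{O(h)}$, a linkage instance with $q\le5\mu$ pairs and a 61-coloring. It has at most $\mu2^{O(h)}$ edges and source-to-sink paths, and each such path has at most $12h+1$ edges. Moreover:*

- *if some labeling violates no constraint, some linkage misses no pair;*
- *if some linkage misses $j$ pairs, some labeling violates at most $4j$ constraints.*

*Proof.* An *$r$-splitter* has layers $0,\dots,r$, where layer $j$ has vertices numbered $1,\dots,r+j$. For $j<r$, vertex $i$ of layer $j$ has edges to vertices $i$ and $i+1$ of layer $j+1$.

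An *$r$-selector* is a complete binary tree of $r$-splitters with $h$ levels. In the last layer of a non-leaf splitter, the first $r$ vertices are identified, in order, with layer 0 of its left child. The last $r$ vertices are likewise identified with layer 0 of its right child.

The selector thus has $rh+1$ layers, each ordered from left to right, and all its in-degrees and out-degrees are at most 2. Its first layer consists of *inputs* $1,\dots,r$. Its last layer consists of *outputs* $(\lambda,i)\in\{0,1\}^h\times[r]$ in lexicographic order. We call $\lambda$ the *block* of such an output. Selectors have two properties:

- **(S1)** For each $\lambda$, there are disjoint paths from input $i$ to output $(\lambda,i)$, for all $i\in[r]$. To enter the left half of a splitter's last layer, all paths keep their vertex numbers. To enter the right half, all increase them at every step.
- **(S2)** Disjoint paths reach the outputs in the order of their inputs. Indeed, if $u$ precedes $v$ in a layer, then no successor of $v$ precedes a successor of $u$.

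When a selector is reversed, we keep the names of its inputs and outputs and read these properties backwards.

*Construction.* Let $X$ and $Y$ be the sides of the constraint graph. For $u\in X$, put $r=\deg(u)+2\le6$. Take an $r$-selector $T_u$ and a reversed 2-selector $T'_u$. For each $\lambda$, add two edges:

- from output $(\lambda,1)$ of $T_u$ to output $(\lambda,2)$ of $T'_u$;
- from output $(\lambda,r)$ of $T_u$ to output $(\lambda,1)$ of $T'_u$.

Create two *guard pairs*. The first joins input 1 of $T_u$ to input 2 of $T'_u$. The second joins input $r$ of $T_u$ to input 1 of $T'_u$. Assign the inputs $2,\dots,r-1$ of $T_u$ to the constraints at $u$, one each. For $v\in Y$, use the same gadget with all edges reversed and with sources and sinks exchanged.

Suppose that the constraint $uv$ was assigned input $i$ of $T_u$ and input $i'$ of $T_v$. These two inputs form a further pair. For each $(\lambda,\lambda')\in\Pi_{uv}$, add an edge from output $(\lambda,i)$ of $T_u$ to output $(\lambda',i')$ of $T_v$.

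*Size and colors.* The constraint graph has at most $2\mu$ nodes, so $q\le5\mu$. A selector has $O(2^h)$ edges, and a constraint contributes at most $4^h$ more.

Every source-to-sink path traverses one forward selector, one connecting edge and one reversed selector. It therefore has at most $12h+1$ edges, and at most $2^{6h}\cdot2^h\cdot2^{6h}$ such paths start at each source.

A selector is joined to at most five others. So each source reaches at most 30 sinks, and each sink is reached by at most 30 sources. A greedy coloring then uses at most 61 colors.

*Correctness.* Given a labeling with no violation, use (S1) with block $\lambda_u$ in both selectors of each node $u$. The connecting edges complete these paths to a linkage of all pairs.

Conversely, take a linkage that misses $j$ pairs. Call a node $u$ *guarded* if both its guard pairs are linked. For such a node, let the first and second guard paths use blocks $\lambda$ and $\lambda'$ of $T_u$. They use the same respective blocks of $T'_u$. By (S2) in $T_u$, we have $\lambda\le\lambda'$. Their inputs in $T'_u$ come in the opposite order, so also $\lambda'\le\lambda$. Set $\lambda_u=\lambda=\lambda'$.

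By (S2), every other path of the linkage through $T_u$ lies between the guards, and so also uses block $\lambda_u$. Label the unguarded nodes arbitrarily.

If $u$ and $v$ are guarded and the pair of $uv$ is linked, its connecting edge shows that $(\lambda_u,\lambda_v)\in\Pi_{uv}$. Each missed pair accounts for at most four of the remaining constraints. □

**Enforcing Disjointness by Latencies.** We now choose latencies under which every terminal should carry equal traffic, while paths of different colors enter the linkage instance at different times. If two such paths meet, they create a route that is too slow. This generalizes the two-pair reduction of [20].

Given an $R$-colored linkage instance, put $S=R+1$ and give all its edges latency 0. Add vertices $s$ and $t$, and for each $i\in[q]$ add edges $(s,s_i)$ and $(t_i,t)$ with
$$\ell_{(s,s_i)}(x)=(S-c_i)qx+2c_i,\qquad\ell_{(t_i,t)}(x)=c_iqx+2(S-c_i).\tag{4}$$

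**Lemma 7.** *In this network:*

- *if some linkage misses no pair, then $L(H^B)=3S$;*
- *if $L(H^B)\le3S+\eta$ with $0\le\eta\le1/4$, then some linkage misses at most $26R^2q\sqrt\eta$ pairs.*

*Proof.* For a flow $f$, write $qf_{(s,s_i)}=1+\xi_i$ and $qf_{(t_i,t)}=1+\xi'_i$. Then $\sum_i\xi_i=\sum_i\xi'_i=0$. The two edges of pair $i$ contribute
$$(S+c_i)+2S\xi_i+(S-c_i)\xi_i^2\qquad\text{and}\qquad(2S-c_i)+2S\xi'_i+c_i(\xi'_i)^2$$
to $qC(f)$. Summing over $i$ gives
$$C(f)\ge3S+\frac1q\sum_i\big(\xi_i^2+(\xi'_i)^2\big).\tag{5}$$
In particular, $L(H^B)\ge3S$. A linkage of all pairs yields a subnetwork of $q$ internally disjoint paths. The uniform flow gives each of them latency $3S$, which proves the first claim.

For the second claim, take $f=f^*$ and let $W=\sum_i(|\xi_i|+|\xi'_i|)$. By (5) and the Cauchy–Schwarz inequality, $W\le q\sqrt{2\eta}$. Call $i$ *good* if $|\xi_i|+|\xi'_i|\le1/(4R)$, and *bad* otherwise. At most $4RW$ indices are bad.

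Suppose that $i$ and $j$ are good and that $s_i$ reaches $t_j$ in $G_f$. Both $(s,s_i)$ and $(t_j,t)$ carry flow, so $G_f$ has a path of latency
$$3S+c_i-c_j+(S-c_i)\xi_i+c_j\xi'_j\ \ge\ 3S+c_i-c_j-\tfrac12.$$
This latency equals $L(H^B)\le3S+1/4$. Since colors are integers,
$$i,j\text{ are good and }s_i\text{ reaches }t_j\text{ in }G_f\quad\Longrightarrow\quad c_i\le c_j.\tag{6}$$

Let $z_{ij}$ be $q$ times the traffic on paths that begin with $(s,s_i)$ and end with $(t_j,t)$. Let $Z_-$ be the sum of $z_{ij}$ over $c_i>c_j$, and $Z_+$ the sum over $c_i<c_j$. By (6), every positive term of $Z_-$ has a bad index. Hence
$$Z_-\le\sum_{i\text{ bad}}(2+\xi_i+\xi'_i)\le8RW+W\le9RW.$$
Also,
$$Z_+-(R-1)Z_-\le\sum_{i,j}z_{ij}(c_j-c_i)=\sum_ic_i(\xi'_i-\xi_i)\le RW.$$
It follows that $Z_++Z_-\le RW+RZ_-\le10R^2W$.

By the coloring, $z_{ij}=0$ whenever $i\ne j$ and $c_i=c_j$. So a good $i$ with $z_{ii}=0$ contributes $1+\xi_i\ge3/4$ to $Z_++Z_-$. The number of indices that are bad or have $z_{ii}=0$ is therefore at most
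$$4RW+\tfrac{40}{3}R^2W\le18R^2W\le26R^2q\sqrt\eta.$$

For each remaining $i$, choose an $s_i$–$t_i$ path in $G_f$. Suppose that the paths of $i\ne j$ share a vertex. Then $s_i$ reaches $t_j$ and $s_j$ reaches $t_i$ in $G_f$. By (6), $c_i=c_j$, which contradicts the coloring. So the chosen paths form a linkage. □

**Choosing the Parameters.** Recall that $\theta(d)=d+\min\{d,1\}$.

**Theorem 3.** *Assume ETH.*

1. *Fix $\varepsilon>0$, $d>1/2$ and $\theta'<\theta(d)$. Then* ApxLat *cannot be solved in time $O^*(2^{O(\log^{\theta'}m)})$. This holds even for acyclic networks with slopes in $\{0,1\}$ and at most $m$ paths, each with at most $\log^dm$ edges.*
2. *For no constant $\beta>0$ can the exponent in part 1 or part 2 of Theorem 1 be replaced by $O(k^{1-\beta})$, or the exponent in part 3 by $O((kD)^{1-\beta})$.*
3. *For no function $\Phi$ can* ApxLat *be solved in time $O^*(\Phi(k))$. This holds even for acyclic networks with $m^{O(1)}$ paths, each with $O(\log m)$ edges.*

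*Proof.* *Part 1.* We may assume that $\theta'\ge1$. By decreasing $d$ slightly, we may also assume that $d$ is rational. Write $\theta=\theta(d)$.

Given a formula with $N$ clauses, apply Fact 6. This yields a formula $\psi$ with $M\le N\log^{O(1)}N$ clauses, bounded occurrences and gap $\gamma$. We assume that $M$ is large, as otherwise $\psi$ can be solved directly. Put $\nu=M^{1/\theta}$, and let $K$ be the largest power of two not exceeding $\nu^d$. Apply Lemma 5, Lemma 6 and construction (4), with $R=61$. Then
$$h=O(\nu^{\min\{d,1\}}),\qquad q=O(\nu^d\log M),\qquad hq=O(M\log M).$$

If $\psi$ is satisfiable, then $L(H^B)=3S$. If $L(H^B)\le3S+\eta$ with $\eta\le1/4$, then Lemmas 5–7 give an assignment that violates at most
$$104R^2hq\sqrt\eta=O(\sqrt\eta\,M\log M)$$
clauses. Choose an integer $\tau=\Theta(\log^2M)$ so that this number is less than $\gamma M$ for $\eta=\varepsilon/\tau$. An unsatisfiable $\psi$ then gives $L(H^B)>3S+\varepsilon/\tau$.

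Multiply all latencies by $\tau$, and put $L_0=3S\tau$. The two cases become $L(H^B)=L_0$ and $L(H^B)>L_0+\varepsilon$, which ApxLat distinguishes.

Next replace each edge of integer slope $a\ge1$ by $a$ edges of slope 1 in series, one of which carries the constant term. This preserves $L(H^B)$. The network now has at most $M^{O(1)}2^{O(\nu)}$ edges and paths. Each path has at most
$$12h+1+2\tau Rq=O(\nu^d\log^3M)$$
edges.

Finally, add $J$ new two-edge $s$–$t$ paths, each of constant latency $\lceil L_0+\varepsilon\rceil+1$, where $\log J=\Theta(\nu\log^8M)$. A Nash flow that uses a new path has latency above $L_0+\varepsilon$, so the two cases are unchanged.

For large $M$, the number $J$ exceeds the previous numbers of edges and of paths. Hence $|\mathcal P|\le2J\le m\le3J$. Since $d>1/2$, we also have $\log^dm=\Omega(\nu^d\log^4M)$, which exceeds every path length. The instance thus belongs to the stated class.

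The construction takes time polynomial in $m$ and $N$. The assumed algorithm would therefore decide the original formula in time
$$N^{O(1)}+2^{O(M^{\theta'/\theta}\log^{8\theta'}M)}=2^{o(N)},$$
contradicting Fact 5.

*Part 2.* Use the instances of part 1 with $d=\varepsilon=1$, for which we may take $A=D=k=\lfloor\log m\rfloor$. Each proposed improvement would give time $O^*(2^{O(\log^{2-\beta}m)})$, whereas $\theta(1)=2$.

*Part 3.* Given a formula with $N$ clauses, use a separate copy of each variable for each occurrence, and join the copies by a cycle of implications. The resulting formula $\psi$ is equisatisfiable, has $M=O(N)$ clauses, and has $\Delta=3$.

Fix a power of two $K\ge2$, and apply Lemma 5, Lemma 6 and construction (4). Take $A=2Rq$ and $\varepsilon=(27R^2q)^{-2}$. If $L(H^B)\le3S+\varepsilon$, Lemma 7 gives a linkage that misses fewer than one pair, so $\psi$ is satisfiable. If $\psi$ is satisfiable, then $L(H^B)=3S$. Thus ApxLat decides $\psi$.

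Since $m\ge\max\{q,2^h\}$, the network has $m^{O(1)}$ paths, each with $O(\log m)$ edges, with absolute constants. The value of $k$ depends only on $K$. So the assumed algorithm decides $\psi$ in time $O(2^{cN/K})$, where $c$ does not depend on $K$. For large $K$, this contradicts Fact 5. □

## A Known Results Used in the Proofs

**Fact 1 (Nash flows [14, 20, 21]).** For continuous, nonnegative, nondecreasing latencies, every subnetwork $H$ has an acyclic Nash flow, and all its Nash flows have the same common latency. Let $f$ be a Nash flow, and let $\pi_v$ be the distance from $s$ to $v$ in $H$ under the lengths $\ell_e(f_e)$. Then $\pi_t=L(H)$, and $\pi_v-\pi_u=\ell_e(f_e)$ for every $e=(u,v)\in E_f$. For linear latencies, $L(H)$ is computable in polynomial time, and $L(G)\le\frac43L(H^B)$.

**Fact 2 (Integrality and edge coloring; see [22]).** If an $s$–$t$ flow of integer value obeys integer lower and upper bounds on the edges, then so does an integer flow of the same value. The edges of a bipartite multigraph of maximum degree at most $h$ can be partitioned into $h$ matchings in polynomial time.

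**Fact 3 (Universal sets [18]).** For $j\le n$, one can deterministically construct, in time $2^{O(j)}n^{O(1)}$, a subset of $\{0,1\}^n$ whose restriction to any $j$ positions contains all $2^j$ patterns.

**Fact 4 (Beneš networks [4, 16]).** For a power of two $K\ge2$, the Beneš network is a simple graph with $2\log K+1$ levels of $K$ nodes. Edges join consecutive levels, and each node has two neighbors in each adjacent level. The nodes of the first level are the inputs, and those of the last level are the outputs. Every matching between inputs and outputs can be routed, in polynomial time, along node-disjoint paths that visit each level once.

**Fact 5 (ETH and sparsification [15]).** ETH asserts that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{cn})$. It implies that, for some $c'>0$, 3-SAT with $N$ clauses cannot be decided in time $O(2^{c'N})$.

**Fact 6 (Quasilinear PCP [10], with the occurrence reduction of [19]).** There are constants $\gamma>0$ and $\Delta$ and a polynomial-time map with the following properties. It sends a 3-CNF formula with $N$ clauses to one with $M\le N\log^{O(1)}N$ clauses, each with at most three literals, in which every variable occurs at most $\Delta$ times. A satisfiable formula is sent to a satisfiable one. An unsatisfiable formula is sent to one in which every assignment violates at least $\gamma M$ clauses.
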